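# Optimal Recovery of a Spike from Truncated SVDs of Column-Partitioned Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a column-partitioned matrix whose columns are independent Gaussian vectors in $\mathbb R^m$ with rank-one-plus-shift covariance $I+\theta uu^T$, in the limit where $m$ and the block widths grow proportionally. For a fixed number of blocks, truncated to ranks proportional to $m$, we give a necessary and sufficient condition under which a vector correlated with $u$ can be computed from the truncated SVDs of the blocks. We also determine the best possible accuracy. When $\theta$ is known, it is attained by subtracting one explicit shift from the squared singular values of each block before merging. The same rule makes optimal use of the inputs at each node of a fixed merge tree. For many blocks of equal width, each too narrow to reveal $u$ and each truncated to rank $o(m)$, we again find the sharp threshold and the best accuracy, and show that the unshifted merge attains them.

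## 1. Introduction

When a matrix $A=[A_1,\dots,A_s]\in\mathbb R^{m\times n}$ is stored or received in column blocks, it is common to replace each $A_i$ by its rank-$k_i$ truncated SVD $\operatorname{best}_{k_i}(A_i)$ and to compute the dominant singular vectors of
$$[\operatorname{best}_{k_1}(A_1),\dots,\operatorname{best}_{k_s}(A_s)].\tag{1.1}$$
Zhang and Zha [21] characterized when this *merge* is exact. They showed that it is exact, for suitable $k_i$, if $A^TA$ is a low-rank positive semidefinite matrix plus a multiple of the identity, and they bounded the error near that structure.

With noisy data, low-rank-plus-shift structure holds only in expectation. The basic example is the spiked model, in which $\theta>0$, $u$ is a unit vector, and
$$\text{the columns of }A\text{ are independent }N(0,I+\theta uu^T)\text{ vectors.}\tag{1.2}$$
Its SVD is well understood [2, 3, 16].

**THEOREM 1.1.** *Let $n/m\to c\in(0,\infty)$ and $S=AA^T/m$. The eigenvalue distribution of $S$ tends to the Marchenko–Pastur law $\mu_c$, whose Cauchy transform $G(\zeta)=\int(\zeta-x)^{-1}d\mu_c$ satisfies*
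$$\zeta=1/G+c/(1-G).\tag{1.3}$$
*If $c\theta^2\le1$, including the case $\theta=0$, then $\|S\|\to(1+\sqrt c)^2$. For $\theta>0$, the leading left singular vector $\hat u$ of $A$ satisfies*
$$(\hat u^Tu)^2\to\rho(c,\theta)\equiv\frac{\max\{c\theta^2-1,0\}}{c\theta^2+\theta}.$$

Thus $A$ may reveal $u$ although none of its blocks does. Perturbation bounds are then of little help, since the discarded singular values are comparable to the retained ones. We ask how accurately $u$ and $\hat u$ can be computed from the truncated SVDs of the blocks *by any method*, and which method is best.

Earlier analyses concern particular merging rules. Worst-case bounds appear in [10, 13], and statistical rates for averaged local eigenspaces in [9]. Closest to our work, Baharav, Nicol, Irizarry and Ma [1] find exact limits and optimal weights for combining the leading singular vectors of finitely many noisy matrices. In that setting a block below the threshold of Theorem 1.1 contributes nothing. The other singular vectors are known to be slightly biased toward $u$ [5, 14], and we determine exactly what can be gained from this bias. Sharp thresholds attained by spectral methods are also known for phase retrieval [15] and for several fully observed spiked Wigner matrices [20].

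For a fixed number of blocks, the answer is additive. Each truncated block has an explicit value $I_i\in(0,1]$, and a vector correlated with $u$ can be found if and only if $I_1+\dots+I_s>1$. An optimal method completes each truncated SVD to a low-rank-plus-shift matrix and adds these matrices. The correct shift comes from a harmonic mean. By comparison, (1.1) uses no shift, Frequent Directions [10] shifts by the eigenvalue at the cutoff, and probabilistic PCA [19] uses the arithmetic mean of the discarded eigenvalues. All our results are asymptotic and concern the rank-one Gaussian model (1.2), and the shift depends on $\theta$.

Section 2 gives a general condition under which an eigenvector is an optimal estimate of $u$. Section 3 shows that this condition survives truncation and merging. Section 4 derives the threshold and the optimal accuracy, proves that other shifts are strictly worse above the threshold, and treats merge trees. Section 5 deals with many blocks of small rank.

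## 2. A General Optimality Condition

Our plan is to compare the conditional law of $u$, given the available data, with a density on the sphere of the form $e^{-my^TXy/2}$.

NOTE. We take $u$ uniformly distributed on the unit sphere and put $\beta=\theta/(1+\theta)$. Limits are in probability as $m\to\infty$, and asymptotic inequalities hold with probability tending to one. Results on deterministic sequences are applied along almost surely convergent subsequences. The uniform probability measure on a sphere is written $dy$.

For a symmetric $X$ with eigenpairs $(\lambda_j(X),v_j)$, in increasing order, the *spectral measure at $u$* is $\sum_j(v_j^Tu)^2\delta_{\lambda_j(X)}$. We write $X^\perp$ for the compression of $X$ to $u^\perp$.

Let $\mathbb E_0$ denote expectation when $\theta=0$. Relative to that law, the density of $A$ given $u=y$ is
$$\ell(y)=(1+\theta)^{-n/2}e^{\beta m\,y^TSy/2}.\tag{2.1}$$
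If only a $\sigma$-field $\mathcal F\subset\sigma(A)$ is observed, the conditional density of $u$ is proportional to $\ell_{\mathcal F}(y)=\mathbb E_0[\ell(y)\mid\mathcal F]$. An *estimator based on $\mathcal F$* is a unit vector that is conditionally independent of $u$ given $\mathcal F$. This allows randomization and knowledge of $\theta$.

**DEFINITION 2.1.** Let $X=X(A)$ be an $\mathcal F$-measurable symmetric matrix of order $m$, with $X(OA)=OX(A)O^T$ for all orthogonal $O$. The pair $(X,\mathcal F)$ is *calibrated with law $\pi$* if the following hold.

- **(C1)** $\|X\|$ is bounded. The eigenvalue distribution of $X$ and its spectral measure at $u$ tend to nonrandom laws $\pi$ and $\nu$ with
$$x\,\nu(dx)=\pi(dx).$$
The law $\pi$ has no atom, except possibly at the right end of its support, and its nonatomic part has mass $\operatorname{rk}(\pi)>0$.
- **(C2)** $X^\perp\succeq-o(1)I$. If $\nu(\{0\})>0$, then $X^\perp\succeq\delta I$ for a constant $\delta>0$.
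- **(C3)** There is an $\mathcal F$-measurable $C>0$, unchanged by $A\mapsto OA$, such that $\ell_{\mathcal F}(y)\ge Ce^{-my^TXy/2}$ almost surely for each unit vector $y$, while
$$\ell_{\mathcal F}(u)\le Ce^{-mu^TXu/2+o(m)}.$$

By (C1), $\nu$ is carried by $[0,\infty)$ and $\pi$ by $(0,\infty)$. We set
$$q(\pi)=\nu(\{0\})=1-\int x^{-1}d\pi .$$

We need some estimates for spherical integrals. They are close to those in [11], and we include short proofs. If $N\succ0$ has order $j$ and $\xi\sim N(0,N^{-1})$, then polar coordinates show that
$$\xi/\|\xi\|\ \text{ has density }\ (\det N)^{1/2}(y^TNy)^{-j/2}.\tag{2.2}$$
For $K$ of order $m$, let $F(K;E)=\frac2m\log\int_Ee^{-my^TKy/2}dy$, and write $F(K)$ when $E$ is the whole sphere. Since $e^{-x}\le1/(ex)$ for $x>0$, (2.2) gives
$$F(N)\le-1-\tfrac1m\log\det N\qquad(N\succ0).\tag{2.3}$$

**LEMMA 2.2.** *Let $K$ be a bounded deterministic sequence of symmetric matrices whose eigenvalue distributions tend to a law $\pi$ on $(0,\infty)$ with $\int x^{-1}d\pi=1-q\le1$. Suppose that $\lambda_1(K)\ge-o(1)$ and $q\lambda_1(K)\to0$. Put $F_*=-1-\int\log x\,d\pi$.*

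*(a) $\liminf F(K)\ge F_*$.*

*(b) For each $\varepsilon>0$ there is an $\eta=\eta(\pi,\varepsilon)>0$ such that, uniformly over orthogonal projectors $P$ of rank at most two,*
$$F(K;\{y:\|Py\|^2\ge q+\varepsilon\})\le F_*-\eta+o(1).$$

*Proof.* (a) Fix $t>0$. Let $N$ have the eigenvectors of $K$, with eigenvalues $1/m$ and $\lambda_j(K)+t$ for $j\ge2$. Take $\xi\sim N(0,(mN)^{-1})$, written in this basis. Then $\xi_1$ is standard normal, and
$$\sum_{j\ge2}\xi_j^2\to\int\frac{d\pi}{x+t},\qquad \xi^TN\xi\to1 .$$
The event $q\le\xi_1^2\le q+t$ has a fixed positive probability. On it, $\lambda_1(K)\xi_1^2\le t\|K\|+o(1)$. Hence, with probability bounded away from zero, $y=\xi/\|\xi\|$ satisfies $y^TNy\ge1-\varepsilon_t$ and $y^TKy\le1+\varepsilon_t$, where $\varepsilon_t\to0$ as $t\to0$. Changing measure by (2.2),
$$\liminf F(K)\ge-1-\varepsilon_t+\log(1-\varepsilon_t)-\int\log(x+t)\,d\pi .$$
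Now let $t\to0$.

(b) For $0<t<1$ take $N=K+t(I-P)+t^2P$. Eventually $N\succeq t^2I/2$, and $N$ differs from $K+tI$ by a matrix of rank at most two. On the set in question, $y^TNy\le y^TKy+t(1-q-\varepsilon)+t^2$. So (2.3) gives the upper bound
$$F_*-\int\log(1+t/x)\,d\pi+t(1-q-\varepsilon)+t^2+o(1).$$
The integral, divided by $t$, tends to $1-q$ as $t\to0$. A small $t$ proves the claim. □

**THEOREM 2.3.** *Let $(X,\mathcal F)$ be calibrated with law $\pi$, and let $v$ be a unit eigenvector for the smallest eigenvalue of $X$. Then $(v^Tu)^2\to q(\pi)$, and every estimator $w$ based on $\mathcal F$ satisfies*
$$w^Tu=(w^Tv)(v^Tu)+o(1).\tag{2.4}$$
*In particular, $(w^Tu)^2\le q(\pi)+o(1)$. Moreover, $\lambda_1(X)\ge-o(1)$. If $q(\pi)>0$, then $\lambda_1(X)\to0$ and $\lambda_2(X)\ge\delta$.*

*Proof.* Write $q=q(\pi)$. If $q>0$, then (C2) and interlacing give $\lambda_2(X)\ge\delta$. The atom of $\nu$ at zero then forces $\lambda_1(X)\to0$ and $(v^Tu)^2\to q$.

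If $q=0$, suppose that $\lambda_1(X)\le-\varepsilon$ along a subsequence. Then $v^Tu\to0$, because $\nu$ has no mass on the negative axis. Now (C2) gives $v^TXv\ge-o(1)$, a contradiction. Thus Lemma 2.2 applies to $X$ in both cases.

Let $P$ project onto $\operatorname{span}\{v,w\}$, fix $\varepsilon>0$, and take $\eta$ from Lemma 2.2. By (C3), $u$ lies with probability tending to one in
$$E=\{y:\ell_{\mathcal F}(y)\le Ce^{-my^TXy/2+\eta m/4}\}.$$
In Bayes' formula, bound the numerator using the definition of $E$, and the denominator using the lower bound in (C3). Lemma 2.2 then gives
$$\Pr\big(u\in E,\ \|Pu\|^2\ge q+\varepsilon\mid\mathcal F,w\big)\le e^{\eta m/4-\eta m/2+o(m)}.$$
Hence $\|Pu\|^2\le q+o(1)$. For $q=0$ this proves the remaining assertions. For $q>0$, the direction $v$ already accounts for $q$, so the component of $Pu$ orthogonal to $v$ tends to zero. This is (2.4). □

An untruncated block provides the first example. The relation between $\nu$ and $\pi$ in this case is a form of the known overlap formula [14].

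**LEMMA 2.4.** *Let $n/m\to c\in(0,\infty)$ and $X=(1+\theta n/m)I-\beta S$. Then $(X,\sigma(A))$ is calibrated. Its law $\pi$ is the image of $\mu_c$ under $x\mapsto1+c\theta-\beta x$. It has $\operatorname{rk}(\pi)=\min\{1,c\}$ and $q(\pi)=\rho(c,\theta)$.*

*Proof.* Take $u$ as the first basis vector. Let $a^T$ be the first row of $A$, and $H$ the matrix of the other rows. For nonreal $\zeta$, a Schur complement, the concentration of Gaussian quadratic forms and (1.3) give
$$\frac1{u^T(\zeta I-S)^{-1}u}=\zeta-\frac\zeta m\,a^T\Big(\zeta I-\frac{H^TH}m\Big)^{-1}a\ \to\ \frac1G-\frac{c\theta}{1-G}.$$
So the spectral measure of $S$ at $u$ has a limit $\nu_S$.

Put $z=(1+c\theta)/\beta=1/\beta+c/(1-\beta)$. By (1.3),
$$\beta(z-\zeta)=(G-\beta)\Big(\frac1G-\frac{c\theta}{1-G}\Big).$$
Therefore $\beta(z-x)\nu_S(dx)$ has Cauchy transform $G$, and so equals $\mu_c$. This proves (C1).

At $\zeta=z$, the roots of (1.3) are $\beta$ and $1/(1+c\theta)$, and $G(z)$ is the smaller one. Thus $q(\pi)=1-G(z)/\beta=\rho(c,\theta)$.

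Theorem 1.1, applied to $H$, gives
$$\lambda_1(X^\perp)\to1+c\theta-\beta(1+\sqrt c)^2=\frac{(1-\theta\sqrt c)^2}{1+\theta},\tag{2.5}$$
which proves (C2). By (2.1), (C3) holds with equality. □

## 3. Truncation and Merging

In Lemma 2.4, the small eigenvalues of $X$ correspond to the large singular values of $A$. We therefore truncate as follows. Let $P$ be the spectral projector of $X$ for the eigenvalues below $\lambda_{k+1}(X)$, and let $Q=I-P$. Define
$$\operatorname{trunc}_k(X)=PX+d\,Q,$$
where $d$ is the *harmonic mean* of the eigenvalues of $X$ on the range of $Q$. If these are not all positive, put $d=1$.

**THEOREM 3.1.** *Let $(X,\mathcal F)$ be calibrated with law $\pi$, and let $k/m\to\kappa\in(0,\operatorname{rk}(\pi))$. Put $\hat X=\operatorname{trunc}_k(X)$, and let $\hat{\mathcal F}$ be generated by $P$, $\hat X$, $C$ and the eigenvalues of $X$. Then $(\hat X,\hat{\mathcal F})$ is calibrated with law*
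$$\hat\pi=\pi|_{[0,b]}+(1-\kappa)\delta_{d_*},\qquad\text{where}\quad\pi([0,b])=\kappa,\quad d_*=\frac{1-\kappa}{\int_{x>b}x^{-1}d\pi}.$$
*Also $\operatorname{rk}(\hat\pi)=\kappa$ and $q(\hat\pi)=q(\pi)$.*

*Proof.* (C1) The conditions "retained" and "at most $b$" disagree only for eigenvalues in an interval that is bounded away from zero and has arbitrarily small $\pi$-mass. Such an interval also has small $\nu$-mass. Hence $d\to d_*$, and the limiting measures of $\hat X$ are $\hat\pi$ and
$$\hat\nu=\nu|_{[0,b]}+\nu((b,\infty))\,\delta_{d_*}.$$
Since $d_*\nu((b,\infty))=1-\kappa$, we have $x\hat\nu=\hat\pi$. The values of $\operatorname{rk}(\hat\pi)$ and $q(\hat\pi)$ follow.

(C2) If $q(\pi)=0$, use $\lambda_1(\hat X)=\lambda_1(X)\ge-o(1)$. Otherwise let $0<\zeta<\delta$. Both $X-\zeta I$ and $\hat X-\zeta I$ are invertible with exactly one negative eigenvalue. For such a matrix $N$, interlacing and the identity $\det N^\perp=(u^TN^{-1}u)\det N$ show that
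$$N^\perp\succ0\iff u^TN^{-1}u<0.$$
Thus $\int(x-\zeta)^{-1}d\nu\le0$ on $(0,\delta)$. The inequality is strict, because the integral is strictly increasing in $\zeta$. Now $d_*$ is the $\nu$-mean of $x$ on $(b,\infty)$, so Jensen's inequality gives $\int(x-\zeta)^{-1}d\hat\nu<0$. Hence $\hat X^\perp\succ\zeta I$.

(C3) Let $N$ be the diagonal matrix of the discarded eigenvalues, and let $j$ be its order. Its spectrum lies in a fixed compact subset of $(0,\infty)$. When $\theta=0$, the discarded eigenvectors are Haar distributed in the range of $Q$, conditionally on $\hat{\mathcal F}$. So
$$L(y)\equiv\mathbb E_0[e^{-my^TXy/2}\mid\hat{\mathcal F}]=e^{-my^T\hat Xy/2}\,Z(\|Qy\|^2),$$
where
$$Z(r)=\int e^{-mr(y^TNy-d)/2}\,dy$$
is an integral over the unit sphere of $\mathbb R^j$. Put $\hat C=C\min_{0\le r\le1}Z(r)$. Taking conditional expectations in (C3) gives $\ell_{\hat{\mathcal F}}(y)\ge CL(y)\ge\hat Ce^{-my^T\hat Xy/2}$.

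For the upper bound, Bayes' formula gives
$$\frac{CL(u)}{\ell_{\hat{\mathcal F}}(u)}=\mathbb E\Big[\frac{Ce^{-mu^TXu/2}}{\ell_{\mathcal F}(u)}\ \Big|\ u,\hat{\mathcal F}\Big].$$
The integrand is positive, and for each $\eta>0$ it exceeds $e^{-\eta m}$ with probability tending to one. Hence $\ell_{\hat{\mathcal F}}(u)\le CL(u)e^{o(m)}$.

It remains to show that $r_0=\|Qu\|^2$ minimizes $Z$ up to a factor $e^{o(m)}$. Under the law (2.2), $y^TNy=d+o(1)$ by the law of large numbers. Changing measure,
$$Z(r)\ge(\det N)^{-1/2}d^{j/2}e^{-o(m)}\quad\text{uniformly for }0\le r\le1.$$
On the other hand, (2.2) gives
$$Z(r_0)\le(\det N)^{-1/2}\max_{x>0}\,x^{j/2}e^{-mr_0(x-d)/2}.$$
The maximum is at $x=j/(mr_0)$, which tends to $(1-\kappa)/\nu((b,\infty))=d_*$. The two bounds therefore agree up to $e^{o(m)}$. □

**Merging Calibrated Matrices.** Fix $s\ge2$. Let $(X_i,\mathcal F_i)$ be calibrated pairs built from disjoint blocks $A_i$, with limits $\pi_i,\nu_i$, and put $q_i=q(\pi_i)$. For $q_i<p<1$, define $t_i(p)>0$ and $J_i(p)$ by
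$$\int\frac{d\pi_i}{x+t_i(p)}=1-p,\qquad J_i(p)=1-\frac{1-p}{p}\,t_i(p).\tag{3.1}$$
These functions are real analytic. Let
$$I_i=1-\Big(\int x^{-2}d\pi_i\Big)^{-1}\ \text{ if }q_i=0,\qquad I_i=1\ \text{ if }q_i>0.\tag{3.2}$$

**LEMMA 3.2.** *Each $J_i$ decreases from $I_i$ to $0$ on $(q_i,1)$, with $J_i'<0$. The equation*
$$J_1(p)+\dots+J_s(p)=1\tag{3.3}$$
*has a root in $(\max_iq_i,1)$ if and only if $\sum_iI_i>1$, and the root is then unique.*

*Proof.* With $t=t_i(p)$ and $f(x)=t/(x+t)$, (3.1) says that $p=\int f\,d\nu_i$. Since $\nu_i$ is not a point mass,
$$t\,\frac{dp}{dt}=t\int\frac{d\pi_i}{(x+t)^2}=\int f(1-f)\,d\nu_i<p(1-p).\tag{3.4}$$
This is equivalent to $J_i'<0$. The endpoint values follow from
$$1-J_i=\frac{\int(x+t)^{-1}d\pi_i}{\int(x+t)^{-1}d\nu_i}.$$
If every $q_i$ is zero, the last assertion is now immediate. Otherwise one term of (3.3) tends to $1$ at the left endpoint and the others have positive limits. A root then exists, and also $\sum_iI_i>1$. □

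Given $u$, the $X_i$ are independent and invariant in law under rotations fixing $u$. We may therefore write $X_i=O_i\tilde X_iO_i^T$, with independent Haar orthogonal maps $O_i$ of $u^\perp$, and condition on the $\tilde X_i$.

We use three facts from free probability.

1. Independent Haar orthogonal conjugates of bounded symmetric matrices with limiting eigenvalue distributions are asymptotically free [8]. This applies to the $X_i^\perp$, and hence to the $X_i$, which differ from them by rank two.
2. The limiting law of their sum is the free convolution, under which $R$-transforms add [17].
3. The atoms of $\pi_1\boxplus\pi_2$ are the sums $x_1+x_2$ with $\pi_1(\{x_1\})+\pi_2(\{x_2\})>1$, and the mass of such an atom is the excess over $1$ [4].

Call $f(X_i)$ *centered* if $\int f\,d\pi_i=0$, and call a product $f_1(X_{i_1})\cdots f_l(X_{i_l})$ *alternating* if consecutive indices differ. Write $T(W)=\lim m^{-1}\operatorname{tr}W$. Freeness says that $T$ vanishes on alternating products of centered factors. Together with $I$, these products span the algebra generated by continuous functions of the $X_i$.

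The next lemma expresses conditional freeness in the sense of [6]. A version for unitary matrices fixing a vector is in [7]. We prove the real case by the conditioning method used in [18].

**LEMMA 3.3.** *For an alternating product with continuous $f_j$, whose factors other than the first and last are centered,*
$$u^Tf_1(X_{i_1})\cdots f_l(X_{i_l})\,u\to\prod_{j=1}^l\int f_j\,d\nu_{i_j}.$$

*Proof.* Relative to $u$ and $u^\perp$, write
$$f_j(X_{i_j})=\begin{bmatrix}a_j&b_j^T\\ b_j&D_j\end{bmatrix},\qquad b_j=O_{i_j}\tilde b_j,\quad D_j=O_{i_j}\tilde D_jO_{i_j}^T .$$
On expanding the product, the term $\prod_ja_j$ has the stated limit. Every other term has bounded factors, one of which is $b_j^TD_{j+1}\cdots D_{j'-1}b_{j'}$ with $j<j'$. We show that this factor tends to zero.

Put $y_{j'}=b_{j'}$ and $y_r=D_ry_{r+1}$. Reveal all the $b$'s first. Then reveal $O_{i_r}^Ty_{r+1}$ and $y_r$, for $r=j'-1,\dots,j+1$ in turn. At each stage, $O_i$ is known on a subspace of bounded dimension, whose image we call $\mathcal E_i$. Conditionally, the $O_i$ are independent and Haar distributed between the orthogonal complements.

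We claim that $y_r$, when revealed, has projection $o(1)$ on $\mathcal E_i$ for all $i\ne i_r$. For $r=j'$ this follows from independence. Assume it for $r+1$. Then $O_{i_r}^Ty_{r+1}$ is, up to $o(1)$, uniform on a sphere in a subspace of bounded codimension. Since $\operatorname{tr}\tilde D_r=o(m)$, its image under $\tilde D_r$ has projection $o(1)$ on the enlarged subspace where $O_{i_r}$ is known. So $y_r$ is again, up to $o(1)$, conditionally uniform on a sphere of bounded codimension. This proves the claim.

Finally, $b_j\in\mathcal E_{i_j}$ and $i_j\ne i_{j+1}$, so $b_j^Ty_{j+1}\to0$. □

**THEOREM 3.4.** *Let $\mathcal F$ be generated by $\mathcal F_1,\dots,\mathcal F_s$, and let*
$$X=I+\sum_{i=1}^s(X_i-I).\tag{3.5}$$
*Then $(X,\mathcal F)$ is calibrated. Its law $\pi$ is $\pi_1\boxplus\dots\boxplus\pi_s$ translated by $1-s$, and $\operatorname{rk}(\pi)=\min\{1,\sum_i\operatorname{rk}(\pi_i)\}$. If $\sum_iI_i\le1$, then $q(\pi)=0$. Otherwise $q(\pi)$ is the root of (3.3).*

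*Proof.* The statements about $\pi$ and its atoms follow from the three facts above. Condition (C3) follows from $\ell_{\mathcal F}=\prod_i\ell_{\mathcal F_i}$. The rest takes three steps.

1) *Condition (C1).* By Lemma 3.3, $\varphi(W)=\lim u^TWu$ exists on the algebra generated by continuous functions of the $X_i$. In particular, the spectral measure of $X$ at $u$ has a limit $\nu$. We claim that
$$\varphi(WX)=T(W).\tag{3.6}$$
For $W=I$ this holds because $\int x\,d\nu_i=1$. Let $W$ be an alternating product of centered factors ending in $f(X_i)$, so that $T(W)=0$. Write $X=X_i+\sum_{j\ne i}(X_j-I)$ and apply Lemma 3.3. The value $\varphi(WX_i)$ contains the factor $\int xf\,d\nu_i=\int f\,d\pi_i=0$. Each $\varphi(W(X_j-I))$ contains the factor $\int(x-1)\,d\nu_j=0$. This proves (3.6). Taking powers of $X$ for $W$ gives $x\nu=\pi$.

2) *The value of $q(\pi)$.* Let $q$ be the root of (3.3), or zero if there is none. Put $g(t)=\int(x+t)^{-1}d\pi$ and
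$$t(p)=\sum_it_i(p)-\frac{(s-1)p}{1-p}=\frac p{1-p}\Big(1-\sum_iJ_i(p)\Big).\tag{3.7}$$
Additivity of $R$-transforms says that
$$g(t(p))=1-p\tag{3.8}$$
for $p$ near $1$. By Lemma 3.2, $t(p)$ increases from $0$ to $\infty$ on $(q,1)$. By step 1, $g$ is analytic on $(0,\infty)$. So (3.8) holds throughout $(q,1)$, and letting $p\downarrow q$ gives $q(\pi)=q$.

If $q>0$, then $t'(q)>0$. The local inverse of $t(p)$ therefore continues $g$ analytically to a disc about zero, with real values on the real axis. By Stieltjes inversion, $\pi$ has no mass near zero. In this case (3.8) also holds for $p$ slightly below $q$, where $t(p)<0$ and all $t_i(p)>0$.

3) *Condition (C2).* We compare a spherical integral with its expectation, as in [12]. Fix $p$ for which (3.8) has been established, and write $\gamma=1-p$, $t=t(p)$ and $t_i=t_i(p)$. Define
$$\Phi_\pi(\gamma,t)=\gamma t-1-\int\log\big(\gamma(x+t)\big)\,d\pi .$$
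By (3.8), $t$ is the unique minimizer of $\Phi_\pi(\gamma,\cdot)$. We have
$$\Phi_\pi(\gamma,t)=(s-1)\gamma+\sum_i\Phi_{\pi_i}(\gamma,t_i).$$
Indeed, both sides vanish as $\gamma\to0$. Their total derivatives in $\gamma$ are $t-1/\gamma$ and $s-1+\sum_i(t_i-1/\gamma)$, which agree by (3.7).

We now use $F$ in dimension $m-1$. Inequality (2.3), applied to $\gamma(\tilde X_i^\perp+t_iI)$, gives $F(\gamma\tilde X_i^\perp)\le\Phi_{\pi_i}(\gamma,t_i)+o(1)$. The spherical integral for $\gamma\sum_iX_i^\perp$, averaged over the $O_i$, is the product of the spherical integrals for the $\gamma\tilde X_i^\perp$. Markov's inequality therefore yields
$$F(\gamma X^\perp)\le\Phi_\pi(\gamma,t)+o(1).$$
Suppose that $\lambda_1(X^\perp)\to-t^*<-t$ along a subsequence. Since $g(t^*)<\gamma$, Lemma 2.2(a) applies to $\gamma(X^\perp+t^*I)$. It gives
$$\liminf F(\gamma X^\perp)\ge\Phi_\pi(\gamma,t^*)>\Phi_\pi(\gamma,t),$$
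a contradiction. Hence $\lambda_1(X^\perp)\ge-t(p)-o(1)$. Let $p\downarrow0$ if $q=0$, and take $p$ slightly below $q$ if $q>0$. □

## 4. Necessary and Sufficient Conditions for Recovery

We return to $A=[A_1,\dots,A_s]$, with $s\ge2$ fixed and $A_i$ of width $n_i$, where $n_i/m\to c_i\in(0,\infty)$. Each block is of one of two kinds. It is *truncated* if $k_i/m\to\kappa_i\in(0,\min\{1,c_i\})$, and *kept whole* if $k_i=\min\{m,n_i\}$.

Write $\operatorname{best}_{k_i}(A_i)=U_i\Sigma_iV_i^T$, and let $x_{i1}\ge\dots\ge x_{im}$ be the eigenvalues of $S_i=A_iA_i^T/m$. For a truncated block, define the shift $\tau_i$ by
$$\frac1{z_i-\tau_i}=\frac1{m-k_i}\sum_{j>k_i}\frac1{z_i-x_{ij}},\qquad z_i=(1+\theta)\Big(\frac{n_i}m+\frac1\theta\Big).\tag{4.1}$$
With probability tending to one, $0\le\tau_i\le x_{i,k_i+1}<z_i$. For a whole block put $\tau_i=0$. The *shifted merge* is
$$B=[B_1,\dots,B_s],\qquad B_i=U_i(\Sigma_i^2-m\tau_iI)^{1/2}.$$

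To describe its accuracy, start from the function $1/(1+c_i\theta-\beta x)$. For a truncated block, replace it on the lowest $1-\kappa_i$ of the mass of $\mu_{c_i}$ by its average there. Call the result $h_i$. Put
$$I_i=\begin{cases}1-\big(\int h_i^2\,d\mu_{c_i}\big)^{-1},&c_i\theta^2<1,\\ 1,&c_i\theta^2\ge1.\end{cases}$$

**THEOREM 4.1.** *Assume (1.2) and the conditions above. If $\sum_iI_i\le1$, let $q=0$. Otherwise let $(q,t_1,\dots,t_s)$ be the unique solution, with $0<q<1$ and all $t_i>0$, of*
$$\int\frac{h_i}{1+t_ih_i}\,d\mu_{c_i}=1-q\quad(1\le i\le s),\qquad\sum_{i=1}^st_i=\frac{(s-1)q}{1-q}.$$

*(a) The leading left singular vector $v$ of $B$ satisfies $(v^Tu)^2\to q$.*

*(b) Let $w$ be any unit vector computed, possibly at random, from $\theta$, the matrices $\operatorname{best}_{k_i}(A_i)$ and all singular values of the blocks. Then*
$$(w^Tu)^2=q\,(w^Tv)^2+o(1)\le q+o(1).$$

*In particular, a vector with nonvanishing correlation with $u$ can be computed from these data if and only if $I_1+\dots+I_s>1$.*

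*Proof.* Apply Lemma 2.4 to each block, and Theorem 3.1 to the truncated ones. By (4.1), the resulting calibrated matrices are
$$X_i=\beta(z_i-\tau_i)I-\beta B_iB_i^T/m .$$
The law $\pi_i$ is the image of $\mu_{c_i}$ under $1/h_i$. When $c_i\theta^2=1$, the square-root edge of $\mu_{c_i}$ gives $\int h_i^2d\mu_{c_i}=\infty$. So in all cases $I_i$ and the equations for $q$ agree with (3.1)–(3.3).

The matrix (3.5) is a multiple of $I$ minus $\beta BB^T/m$. Part (a) now follows from Theorems 3.4 and 2.3.

Given $u$ and $S_1,\dots,S_s$, the blocks are independent and invariant in law under orthogonal transformations on the right. The conditional law of $\operatorname{best}_{k_i}(A_i)$ therefore depends only on $U_i\Sigma_i^2U_i^T$, which is $\mathcal F_i$-measurable. Thus $w$ is an estimator based on $\mathcal F$, and (2.4) gives (b). □

This also settles, in the present model, how well the leading singular vector of $A$ itself can be reconstructed.

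**COROLLARY 4.2.** *In Theorem 4.1, let $c=\sum_ic_i$ and assume $c\theta^2>1$. Then $(v^T\hat u)^2\to q/\rho(c,\theta)$, and every $w$ as in part (b) satisfies $(w^T\hat u)^2\le q/\rho(c,\theta)+o(1)$.*

*Proof.* Apply Lemma 2.4 and Theorem 2.3 to all of $A$. They give $(w^Tu)^2=\rho(c,\theta)(w^T\hat u)^2+o(1)$. □

REMARK. For a whole block, (1.3) gives
$$J_i(p)=\frac{c_i\theta^2(1-p)}{1+\theta p},\qquad I_i=\min\{1,c_i\theta^2\}.$$
So $q=\rho(c,\theta)$ when nothing is truncated. Truncation strictly lowers $J_i$, because $h/(1+th)$ is strictly concave in $h$. The ratio in Corollary 4.2 is therefore less than one as soon as one block is truncated. The updating problem posed in [21] has one truncated block and one whole block, and there the condition for recovery is $I_1+c_2\theta^2>1$.

We next show that the choice of shift matters.

**THEOREM 4.3.** *In Theorem 4.1, assume $q>0$ and that block 1 is truncated. Replace the shifts of the truncated blocks by numbers $\tau_i'\in[0,x_{i,k_i}]$ computed from the same data, with $|\tau_1'-\tau_1|$ bounded away from zero. Then there is a constant $\varepsilon>0$ such that the resulting singular vector $v'$ satisfies $(v'^Tu)^2\le q-\varepsilon$. This applies in particular to the unshifted merge (1.1).*

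*Proof.* Let $Q_i$ project onto the discarded space of a truncated block. It is a continuous function of $X_i$, because the atom $d_i$ of $\pi_i$ is isolated. Changing the shifts adds to $BB^T/m$ a multiple of $I$ and the matrix
$$N=\sum_i(\tau_i'-\tau_i)Q_i .$$
We show that $v$ is not an approximate eigenvector of $N$.

By the gap in Theorem 2.3, $vv^T=I-\chi(X)X$ for a continuous $\chi$ that equals $1/x$ on the support of $\pi$. Polynomial approximation and (3.6) give
$$(u^TWv)(v^Tu)\to\varphi(W)-T(WX^{-1}).\tag{4.2}$$
On the right, the $X_i$ denote their free limits, for which $X$ is invertible.

Put $\gamma=1-q$ and $Y_i=\gamma^{-1}(X_i+t_iI)^{-1}-I$. The $Y_i$ are centered, and (3.7) with $t(q)=0$ gives
$$\gamma X=I-\sum_iY_i(I+Y_i)^{-1}.$$
By (3.4), the numbers $e_i=T(Y_i^2)$ satisfy $\sum_ie_i/(1+e_i)<\sum_iJ_i(q)=1$. The alternating products of the $Y_i$, including the empty product, are orthogonal in $L^2(T)$. Their squared norms sum to $(1-\sum_ie_i/(1+e_i))^{-1}<\infty$.

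Let $\Psi$ be the sum of these products. Those beginning with $Y_i$ sum to $Y_i(I+Y_i)^{-1}\Psi$. Hence $\gamma X\Psi=I$, that is, $X^{-1}=\gamma\Psi$.

The functions $1$, $1/x$ and $1/(x+t_1)$ are linearly independent on the continuous part of $\pi_1$. So there is a continuous $f$ with
$$f(d_1)=1,\qquad\int f\,d\pi_1=\int f\,d\nu_1=\int\frac{f\,d\pi_1}{x+t_1}=0 .$$
By Lemma 3.3 and the series for $X^{-1}$, both terms on the right of (4.2) vanish for $W=f(X_1)$, and for $W=f(X_1)Q_j$ with $j\ne1$. For $W=f(X_1)Q_1$, their difference is
$$\eta=(1-\kappa_1)\Big(\frac1{d_1}-\frac1{d_1+t_1}\Big)>0 .$$
Consequently, uniformly for bounded $\lambda$,
$$u^Tf(X_1)(N-\lambda I)v\;(v^Tu)=(\tau_1'-\tau_1)\eta+o(1).$$
Thus $\|(N-\lambda I)v\|$ is bounded away from zero. Since $v$ is an eigenvector of $BB^T/m$, and $v'$ is an eigenvector of the bounded matrix $BB^T/m+N$, both $\|v'-v\|$ and $\|v'+v\|$ are bounded away from zero. Theorem 4.1(b) gives the inequality. The last assertion holds because $\tau_1$ has a positive limit. □

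**Merge Trees.** Hierarchical and block-incremental methods truncate repeatedly. Fix a rooted tree whose leaves are the blocks and whose internal nodes have at least two children. Assign to each leaf the matrix of Lemma 2.4, and to each internal node the merge (3.5) of the matrices it receives. A node with law $\pi$ sends its parent either its matrix $X$, or $\operatorname{trunc}_k(X)$ with $k/m\to\kappa\in(0,\operatorname{rk}(\pi))$. In the latter case it sends a multiple of $I$ plus a matrix of rank at most $k$.

**COROLLARY 4.4.** *At each internal node, let $\pi_i$ be the laws of the matrices received, computed recursively from Lemma 2.4 and Theorems 3.1 and 3.4. Let $q$ be the root of (3.3), or zero if the numbers (3.2) sum to at most one. The eigenvector $v$ for the smallest eigenvalue of the merged matrix satisfies $(v^Tu)^2\to q$. Every unit vector $w$ computed from the matrices received satisfies $(w^Tu)^2\le q+o(1)$.*

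*Proof.* By induction from the leaves, all the matrices are calibrated. Apply Theorem 2.3. □

EXAMPLE 1. Take square blocks and retain the eigenvalues of $S_i$ above $2$. Under the substitution $x=2+2\cos\phi$, the law $\mu_1$ becomes $(1-\cos\phi)\,d\phi/\pi$ on $[0,\pi]$. The retained part has mass $\frac12-\frac1\pi$, first moment $\frac12$ and second moment $1+\frac4{3\pi}$. Expanding $h_i$ for small $\theta$ gives
$$I_i=\Big(\frac4{3\pi}+\frac{\pi}{2\pi+4}\Big)\theta^2+O(\theta^3)\approx0.73\,\theta^2,$$
compared with $\theta^2$ for a whole block. For a weak signal, keeping about 18% of the singular triplets thus raises the number of blocks needed by about 37%.

## 5. Many Blocks of Small Rank

If $c_i\theta^2<1$, then $I_i\to0$ as $\kappa_i\to0$. By Theorem 4.1(b), a fixed number of such blocks, truncated to rank $o(m)$, yield no vector correlated with $u$. We now find how many are needed. It turns out that the retained singular vectors behave like a new sample from (1.2) with a stronger spike.

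**THEOREM 5.1.** *Assume (1.2). Let all blocks have width $n_0$, where $n_0/m\to c>0$ and $c\theta^2<1$. Let all be truncated to rank $k$, where $1\le k=o(m)$ and $sk/m\to\alpha\in(0,\infty)$. Put*
$$\theta'=\frac{1+\theta}{(1-\theta\sqrt c)^2}-1 .$$
*Then the leading left singular vector $v$ of the unshifted merge (1.1) satisfies $(v^Tu)^2\to\rho(\alpha,\theta')$. Every $w$ computed from the data in Theorem 4.1(b) satisfies $(w^Tu)^2\le\rho(\alpha,\theta')+o(1)$. Both statements also hold with $\hat u$ in place of $u$. In particular, nonvanishing correlation is attainable if and only if $\alpha\theta'^2>1$.*

*Proof.* Let $P_i=U_iU_i^T$, $Q_i=I-P_i$ and $r_i=\|P_iu\|^2$. Let $R_i^+$ and $R_i^-$ be the Rayleigh quotients of $S_i$ at $P_iu$ and $Q_iu$, and put $\Delta_i=R_i^+-R_i^-\ge0$. Write $x_+=(1+\sqrt c)^2$ and $\beta'=\theta'/(1+\theta')$. By (2.5),
$$\beta'=\beta\big(x_+-c(1+\theta)\big).$$
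We will show that $X=(1+\alpha\theta')I-\beta'\sum_iP_i$ is calibrated, for the $\sigma$-field $\mathcal F$ generated by the $P_iS_i$ and the eigenvalues of the $S_i$.

1) *Estimates for each block.* Theorem 1.1 and $k=o(m)$ give $x_{i1},x_{ik}\to x_+$. Also $u^TS_iu\to c(1+\theta)$. The singular values of $A_i/\sqrt m$, the number $\|A_i^Tu\|/\sqrt m$, and $u^Tf(S_i^{1/2})u$ for Lipschitz $f$ are all $O(m^{-1/2})$-Lipschitz functions of $A_i$ in the Frobenius norm. By Gaussian concentration, their deviations of fixed size have exponentially small probability.

The limiting spectral measure in Lemma 2.4 has no mass on $[x_+,\infty)$. Choosing $f$ to be a cutoff near $\sqrt{x_+}$ therefore shows that $r_i\to0$. It follows that
$$R_i^+\to x_+,\qquad R_i^-\to c(1+\theta),\qquad\beta\Delta_i\to\beta'<1,$$
again with exponentially small failure probabilities. As $s=O(m)$, all these limits are uniform in $i$.

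The limit $\mathbb E[R_i^-\mid u,\mathcal F]\to c(1+\theta)$ is also uniform. Indeed, a deviation exceeding $2\varepsilon$ has probability at most
$$\varepsilon^{-1}\,\mathbb E\max\{|R_i^--c(1+\theta)|-\varepsilon,\,0\}.$$
This is exponentially small by the Cauchy–Schwarz inequality, since $0\le R_i^-\le\|S_i\|$.

2) *The sum of the $r_i$.* By (2.1), given the eigenvalues of $S_i$, the coordinates of $u$ in its eigenbasis have density proportional to $\exp(\beta m\sum_jx_{ij}y_j^2/2)$. Condition also on the directions of the retained and discarded parts of this coordinate vector. This fixes $\Delta_i$, and $r_i$ then has density proportional to
$$r^{k/2-1}(1-r)^{(m-k)/2-1}e^{\beta m\Delta_ir/2}.$$
Integration by parts gives, for these conditional expectations,
$$(k+2j)\,\mathbb Er_i^j=\mathbb E\big[r_i^{j+1}\big(m+2j-\beta m\Delta_i(1-r_i)\big)\big],\qquad j=0,1 .$$
Hence $\mathbb Er_i^2=O(k^2/m^2)$ and $\mathbb Er_i=(1+\theta'+o(1))k/m$, uniformly in $i$. The $r_i$ are conditionally independent, so Chebyshev's inequality gives $\sum_ir_i\to\alpha(1+\theta')$.

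3) *Conditions (C1) and (C2).* Give the columns of $U_i$ independent random signs, and put $a_i=U_i^Tu$. By invariance under rotations fixing $u$, we can write
$$U_i=ua_i^T+H_i(H_i^TH_i)^{-1/2}(I-a_ia_i^T)^{1/2}.$$
Here the $H_i$ have independent standard Gaussian columns in $u^\perp$, independent of the $a_i$. Both $\max_i\|H_i^TH_i/m-I\|$ and $\max_i\|a_i\|$ tend to zero. Let $H=[H_1,\dots,H_s]$, and let $a$ stack the $a_i$. Since $\|H\|=O(\sqrt m)$,
$$\big\|[U_1,\dots,U_s]-ua^T-H/\sqrt m\big\|\to0,\qquad\|a\|^2\to\alpha(1+\theta').$$

Given $u$ and $a$, the law of $(ua^T+H/\sqrt m)(ua^T+H/\sqrt m)^T$ depends on $a$ only through $\|a\|$. Rescale $a$ to have the length of an independent $N(0,(1+\theta')I_{sk}/m)$ vector, which changes it by $o(1)$. We obtain $\|\sum_iP_i-S'\|\to0$, where $S'$ is distributed as $S$ in model (1.2) with $sk$ columns and spike $\theta'$. By Lemma 2.4, $X$ satisfies (C1) and (C2), with $q(\pi)=\rho(\alpha,\theta')$.

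4) *Condition (C3).* Let $\Lambda_i$ be the diagonal matrix of the discarded eigenvalues of $S_i$, and put
$$\psi_i(r)=\frac2{\beta m}\log\int e^{\beta mr\,y^T\Lambda_iy/2}\,dy .$$
Averaging (2.1) over the discarded eigenvectors gives
$$\log\ell_{\mathcal F}(y)=\text{const}+\frac{\beta m}2\sum_i\big(y^TP_iS_iy+\psi_i(\|Q_iy\|^2)\big).$$
Each $\psi_i$ is convex, and Bayes' formula gives $\psi_i'(1-r_i)=\mathbb E[R_i^-\mid u,\mathcal F]$. Bounding $\psi_i$ below by its tangent at $1-r_i$, we find for all unit $y$ that
$$\log\frac{\ell_{\mathcal F}(y)}{\ell_{\mathcal F}(u)}\ge\frac m2\,(y^TMy-u^TMu),\qquad M=\beta\sum_i\big(P_iS_i-\psi_i'(1-r_i)P_i\big).$$
By steps 1 and 3, $\|M-\beta'\sum_iP_i\|\le o(1)\|\sum_iP_i\|\to0$. So (C3) holds with $C=\min_y\ell_{\mathcal F}(y)e^{my^TXy/2}$.

As in Theorem 4.1, $w$ is an estimator based on $\mathcal F$, so Theorem 2.3 gives the upper bound. This also covers $v$ when $\rho(\alpha,\theta')=0$. Otherwise the largest eigenvalue of $\sum_iP_i$ is separated from the rest. Since $\|\sum_iP_iS_i-x_+\sum_iP_i\|\to0$, the vector $v$ then agrees asymptotically, up to sign, with the eigenvector in Theorem 2.3.

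Finally, $n/m\to\infty$, so $\|AA^T/n-I-\theta uu^T\|\to0$ and $(\hat u^Tu)^2\to1$. This gives the statements for $\hat u$. □

EXAMPLE 2. Take square blocks, $\theta=1/2$ and $k=1$. The single vector retained from each block is asymptotically orthogonal to $u$. Nevertheless $\theta'=5$, so the merge is correlated with $u$ as soon as $\lim s/m>1/25$. With $s=m$ blocks, its squared correlation tends to $4/5$. No method using the same truncated SVDs improves either number.
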